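# Stability of Pareto Points in Multi-Objective Trust-Region Methods using the Maximum-Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask which Pareto points the trust-region filter method of Berkemeier and Peitz can converge to, and how fast. The method moves along a descent direction for all objectives, but measures progress only by their maximum. Already with exact models and no constraints, the answer depends on a number $\kappa$ comparing the curvature of the Lagrangian with that of the largest objective. With as many variables as objectives, a regular Pareto point is stable and convergence is linear if $\kappa<2$. If $2<\kappa<3$, it is generically still stable, but almost every nearby run converges at the exact rate $1/k$. If $\kappa>3$, no infinite run converges to it. For the two-parabolas test problem with one objective rescaled, an explicit arc of the Pareto Set is missed from almost every starting point. On this strongly convex quadratic problem, reaching criticality $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ iterations in the worst case. The expected number from a random start near the arc is $\varepsilon^{-1-s+o(1)}$, where $s\log 2$ is the entropy of a truncated tent map.

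## 1 Introduction

A multi-objective optimization problem usually has a continuum of optimal compromises, the Pareto Set. A local method returns one point per run, so the set is explored by starting from many points. We consider
$$
\min_{x\in\mathcal X}\ [f_1(x),\dots,f_K(x)]^T,\qquad \mathcal X\subseteq\mathbb R^n, \tag{MOP}
$$
with $K\ge2$ twice continuously differentiable objectives. Convergence theorems state that limit points are Pareto-critical. Exploration also needs a converse: every well-behaved Pareto point should be approachable at a reasonable speed.

Descent methods in the style of [5] demand a decrease of every objective, and steepest descent then converges linearly on strongly convex problems [6]. Several trust-region methods [2, 3, 4] instead judge a step by the maximum-scalarization
$$
\Phi(x)=\max_\ell f_\ell(x).
$$
Berkemeier and Peitz [1] extend this approach to non-linear constraints, using $\Phi$ in the line-search, the ratio test and the filter. Under a constraint qualification, they prove that a subsequence converges to a KKT-point. For related methods, $O(\varepsilon^{-2})$ iterations are known to suffice for criticality $\varepsilon$ [7]. To our knowledge, it has not been asked whether testing only $\Phi$ changes *which* Pareto points are stable.

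We show that it does. Near the Pareto Set, a step can overshoot the set and still reduce the largest objective, at the expense of the others. The test on $\Phi$ accepts such steps, and the iterates then oscillate across the set while sliding along it. Our results are as follows.

- In any dimension, we give curvature conditions for stability and for repulsion (Theorem 1).
- For $n=K$, we find the sharp thresholds $2$ and $3$, and the generic rate $1/k$ between them (Theorem 2).
- For the two-parabolas objectives of [1], rescaling one objective removes an arc from the set of limits of almost all runs. After also adding a constant, almost every run can end next to a single individual minimizer (Theorem 3).
- For the rescaled problem, we determine the worst-case complexity and the average-case exponent (Theorem 4). The order $\varepsilon^{-2}$, attained by scalar steepest descent only on non-convex examples [9], occurs here for two fixed strongly convex quadratics in two variables.

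The next subsection fixes the optimality conditions, and Section 2 describes the algorithm. Section 3 contains the local analysis. The two-parabolas problem is treated in Section 4, and Section 5 lists what remains open.

### 1.1 Optimality Conditions

We take $\mathcal X=\mathbb R^n$ and write $\|\cdot\|$ for the maximum norm. The criticality measure of [1] is
$$
\omega(x)=-\min_{\|d\|\le1}\max_\ell\nabla f_\ell(x)^Td=\min_{\nu\ge0,\ \sum\nu_\ell=1}\Big\|\sum_\ell\nu_\ell\nabla f_\ell(x)\Big\|_1, \tag{1}
$$
where the second equality is linear programming duality. A point is *critical* if $\omega(x)=0$. Otherwise, every minimizer $d$ has $\|d\|=1$.

**Definition 1 (Regular Point).** A point $\bar x$ is *regular* if the following hold.

1. There are weights $\lambda_\ell>0$ with sum one and $\sum_\ell\lambda_\ell\nabla f_\ell(\bar x)=0$, and the gradients span a space of dimension $K-1<n$.
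2. The matrix $H=\sum_\ell\lambda_\ell\nabla^2f_\ell(\bar x)$ is positive definite on $N=\{d:\nabla f_\ell(\bar x)^Td=0\ \forall\ell\}$.
3. Exactly one objective attains $\Phi(\bar x)$. In Section 3, we number it $f_1$.

The first two requirements are the usual second-order sufficient conditions for local Pareto-optimality. They imply that $\lambda$ is unique and that $G=(f_\ell-f_1)_{\ell\ge2}$ has a surjective Jacobian at $\bar x$, with kernel $N$.

## 2 Discussion of the Algorithm

We study the algorithm of [1] in a setting where neither model errors nor infeasibility can cause trouble.

**Assumption 1.** There are no constraints, the surrogate models equal the objectives, and the maximum norm defines both the trust-regions and the direction problem. The parameters are as follows.

| Parameter | Requirement | Value in the experiments of [1] |
|---|---|---|
| radii $\bar\Delta_0\le\Delta_{\max}$ | powers of two | $1/2$ and $16$ |
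| criticality thresholds $\varepsilon_\chi,\varepsilon_\theta$ | in $(0,1)$ | $0.1$ |
| Criticality Routine factors $B,M$ | $0<B\le M/2$ | $1000$ and $3000$ |
| shrinking factor in that routine | $1/2$ | $1/2$ |
| backtracking factor | $1/2$ | not stated |
| Armijo constant $a$ | in $(0,1)$ | not stated |

Assumption 1 holds throughout. The normal step then vanishes, the filter stays empty and every trial point is accepted. What remains is the following.

### Algorithm

1. **Descent Step:** Compute $\omega_k=\omega(x_k)$ and a minimizer $d_k$ in (1). Stop if $\omega_k=0$.
2. **Criticality Test:** Set $\Delta_k=\bar\Delta_k$. If $\omega_k<\varepsilon_\chi$, halve $\Delta_k$ until $\Delta_k\le M\omega_k$.
3. **Backtracking:** Let $\sigma_k$ be the first $\sigma\in\{\Delta_k,\Delta_k/2,\dots\}$ with
$$
\Phi(x_k)-\Phi(x_k+\sigma d_k)\ge a\sigma\omega_k. \tag{2}
$$
4. **Updates:** Set $x_{k+1}=x_k+\sigma_kd_k$. Either always set $\bar\Delta_{k+1}=\min\{2\Delta_k,\Delta_{\max}\}$ (*doubling*), or always set $\bar\Delta_{k+1}=\Delta_{\max}$ (*reset*).

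Step 3 is the line-search from the appendix of [1], and both radius rules are permitted there. Our statements hold for both rules unless we say otherwise.

### 2.1 Step-Lengths and Radii

**Definition 2.** A length $\sigma$ is *admissible* in iteration $k$ if $\sigma\le M\omega_k$ and (2) holds. The iteration is *full* if $2\sigma_k$ is not admissible.

If $\omega_k<\varepsilon_\chi$, then $\sigma_k$ is the largest admissible power of two not exceeding $\bar\Delta_k$. Such an iteration is full whenever $\sigma_k<\bar\Delta_k$ or $\bar\Delta_k\ge M\omega_k$. In particular, iteration $0$ is full if $\omega_0$ is small.

**Lemma 1.** We have $\bar\Delta_{k+1}\ge\min\{2\sigma_k,\Delta_{\max}\}$ and
$$
\bar\Delta_k\ge\min\big\{\bar\Delta_0,\ M\min_{j<k}\omega_j\big\}. \tag{3}
$$
An infinite run with $\omega_k\to0$ has infinitely many full iterations.

*Proof.* The first claim follows from $\sigma_k\le\Delta_k$. If step 2 halves the radius, then $M\omega_k<2\Delta_k\le\Delta_{\max}$. Hence $\bar\Delta_{k+1}\ge\min\{\bar\Delta_k,M\omega_k\}$ in every iteration, which gives (3). Finally, (3) yields $\bar\Delta_k\ge M\omega_k$ whenever $\omega_k$ is small and lies below all its predecessors. ∎

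Let $T_\varepsilon$ be the first index with $\omega_k\le\varepsilon$. The next lemma uses the standard counting argument (cf. [7]).

**Lemma 2.** Suppose the gradients are globally Lipschitz continuous and $\Phi$ is bounded below. Then there is a constant $C$ with $T_\varepsilon\le C(\Phi(x_0)-\inf\Phi)\varepsilon^{-2}$ for $\varepsilon\le1$. Every infinite run satisfies $\omega_k\to0$ and $\sigma_k\to0$.

*Proof.* For some $L>0$ we have $\Phi(x_k+\sigma d_k)\le\Phi(x_k)-\sigma\omega_k+L\sigma^2/2$. With (3), it follows for $k<T_\varepsilon$ that
$$
\sigma_k\ge\min\{\bar\Delta_0,\ M\varepsilon/2,\ (1-a)\varepsilon/L\}.
$$
Summing (2) gives the bound on $T_\varepsilon$, and also $\sum\sigma_k\omega_k<\infty$.

Moreover, $\sigma_k\le\max\{M,\Delta_{\max}/\varepsilon_\chi\}\omega_k$, and $\omega$ is Lipschitz continuous. Thus $|\omega_{k+1}^2-\omega_k^2|=O(\sigma_k\omega_k)$ is summable. So $\omega_k$ converges, and its limit is zero because every $T_\varepsilon$ is finite. ∎

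## 3 Convergence near Regular Points

### 3.1 Comparison with Related Algorithms

In scalar optimization, gradient descent is known to leave minimizers whose curvature is too large for the step-size, and to drift while it oscillates [10]. Normalized gradient descent drifts along a manifold of minimizers at a speed quadratic in the step-length [11]. We borrow this picture. In our setting, the step-length is chosen adaptively by a monotone line-search, which one would expect to prevent the effect.

The function $\Psi$ in Lemma 4 is a local version of the merit function studied in [12]. Logarithmic complexity bounds under strong convexity are derived in [8] for the method of [3]. That method has different models and no line-search, and we make no claim about it.

### 3.2 Definitions and Requirements

Fix a regular point $\bar x$. In this section, $o(1)$ denotes a quantity that is uniformly as small as we wish once all points involved lie in a small enough ball $U$ around $\bar x$. We write $A\asymp A'$ if the ratio lies between two positive constants.

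**Definition 3.** The point $\bar x$ is *stable* if, for every neighborhood $U$, all runs started close enough to $\bar x$ stay in $U$ and converge to, or stop at, a critical point.

**Definition 4 (Curvature Ratio).** Let
$$
q(d)=\max\Big\{\frac1M,\ \frac{d^T\nabla^2f_1(\bar x)d}{2(1-a)}\Big\}.
$$
We denote by $\kappa^-$ and $\kappa^+$ the minimum and the maximum of $d^THd/q(d)$ over all $d\in N$ with $\|d\|=1$. If $n=K$, then $N$ is a line and we write $\kappa=\kappa^-=\kappa^+$.

### 3.3 Analysis in Arbitrary Dimension

**Lemma 3.** Let $x\in U$ be non-critical and let $d$ be a minimizer in (1).

1. We have $\nabla f_\ell(x)^Td=-\omega(x)$ for all $\ell$, and $d$ has distance $o(1)$ from the unit sphere of $N$.
2. A length $\sigma$ is admissible if $\omega(x)/\sigma\ge q(d)+o(1)$. Every admissible length satisfies $\omega(x)/\sigma\ge q(d)-o(1)$.

*Proof.* Because $\lambda$ is the only dual solution at $\bar x$, every dual solution at $x$ is close to $\lambda$ and hence positive. Complementary slackness gives the equal slopes. Since $\omega(x)=o(1)$, the direction is close to $N$.

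For $\sigma\le M\omega(x)$, we have $\Phi=f_1$ at both $x$ and $x+\sigma d$. By Taylor's theorem, (2) then reads
$$
\sigma\big(d^T\nabla^2f_1(\bar x)d+o(1)\big)\le2(1-a)\omega(x).
$$
This proves the second statement. ∎

So the step-length is determined by the curvature of $f_1$. Progress towards the Pareto Set, however, is determined by $H$.

**Lemma 4.** There is a function $\Psi\asymp\omega^2$ near $\bar x$ such that
$$
\Psi(x_{k+1})-\Psi(x_k)=-\sigma_k\omega_k+\tfrac12\sigma_k^2\big(d_k^THd_k+o(1)\big)\qquad\text{for }x_k\in U. \tag{4}
$$

The proof is given in the appendix.

**Theorem 1 (Stability and Repulsion).** Let $\bar x$ be regular.

1. If $\kappa^+<2$, then $\bar x$ is stable, and runs started nearby converge R-linearly.
2. If $\kappa^->4$ and the reset rule is used, then no infinite run converges to $\bar x$.

*Proof.* Let $\kappa^+<2$. As long as the run stays in $U$, Lemma 3 gives $\sigma_kd_k^THd_k\le(\kappa^++o(1))\omega_k$. By (4), $\Psi$ decreases by at least a fixed multiple of $\sigma_k\omega_k$.

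Monotonicity of $\Psi$ implies $\omega_k=O(\omega_j)$ for $j\le k$. Hence $\omega_k=O(\bar\Delta_k)$ by (3), and Lemma 3 yields $\sigma_k\asymp\omega_k$. Therefore $\Psi(x_k)$ decreases geometrically, and the path has length $O(\omega_0)$. For small $\omega_0$ the run never leaves $U$, and the first claim follows.

For the second claim, suppose $x_k\to\bar x$. With the reset rule, all late iterations are full. Lemma 3 then gives $\sigma_kd_k^THd_k\ge(\kappa^-/2-o(1))\omega_k$. By (4), the positive sequence $\Psi(x_k)$ is eventually increasing, which contradicts $\Psi(x_k)\to0$. ∎

**Remark 1.** Suppose (2) is required for every $f_\ell$, as in [5] and in the strict variant of [2]. Averaging with the weights $\lambda$ gives $\sigma_kd_k^THd_k\le(2(1-a)+o(1))\omega_k$. The first part of the proof then applies at *every* regular point. The loss of stability and of linear convergence is thus caused by testing $\Phi$ alone.

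### 3.4 As Many Variables as Objectives

Now let $n=K$ and put $t=1/\kappa$. The kernel of the Jacobian $DG(x)$ is a line, spanned by a Lipschitz continuous vector field $v(x)$ with $\|v(x)\|=1$. Define
$$
\bar v=v(\bar x),\qquad h=\bar v^TH\bar v,\qquad r(x)=\frac1h\sum_\ell\lambda_\ell\nabla f_\ell(x)^Tv(x).
$$
By Lemma 3, we have $\omega=h|r|$ and $d=-\operatorname{sign}(r)\,v$. The weighted gradient vanishes at $\bar x$ and $v$ is Lipschitz continuous, so
$$
r(x')-r(x)=\tfrac1h\,\bar v^TH(x'-x)+o(1)\|x'-x\|. \tag{5}
$$
Write $r_k=r(x_k)$ and $z_k=|r_k|/\sigma_k$. From (5) and Lemma 3 we obtain
$$
r_{k+1}=r_k-\operatorname{sign}(r_k)(1+o(1))\sigma_k, \tag{6}
$$
$$
|r_k|/\sigma\ge t+o(1)\ \Longrightarrow\ \sigma\text{ is admissible}\ \Longrightarrow\ |r_k|/\sigma\ge t-o(1). \tag{7}
$$
Steps in $U$ are small, so Lemma 1 also gives $\bar\Delta_{k+1}\ge2\sigma_k$.

**Lemma 5.** If $\kappa>3$, then no infinite run converges to $\bar x$.

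*Proof.* Suppose one does. Since $t<1/3$, we can fix $\zeta$ with $\max\{2t,1/2\}<\zeta<1-t$. By Lemma 1 there are arbitrarily late full iterations, and they satisfy $z_k\le\zeta$ by (7).

Let $k$ be late with $z_k\le\zeta$. Then $|r_{k+1}|/\sigma_k=1-z_k+o(1)$ is less than one and exceeds $t$ by a fixed amount. Thus $\sigma_k$ is admissible again, and $\sigma_{k+1}\ge\sigma_k$. If iteration $k+1$ is full, then $z_{k+1}\le\zeta$. If it is not, then $\sigma_{k+1}=\bar\Delta_{k+1}\ge2\sigma_k$ and $z_{k+1}\le1/2$.

By induction, the step-lengths never decrease again. This contradicts convergence. ∎

For the rest of this section, let $2<\kappa<3$, so that $1/3<t<1/2$. We consider runs started at non-critical points close to $\bar x$.

**Lemma 6.** Let $\vartheta=1/2-t$. As long as the run stays in $U$, all iterations are full, the signs of $r_k$ alternate, $z_k<1$, and $\vartheta\sigma_k\le\sigma_{k+1}\le\sigma_k$.

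*Proof.* Iteration $0$ is full. If iteration $k$ is full, then (7) gives $t-o(1)\le z_k\le2t+o(1)<1$. By (6), the sign of $r$ changes and
$$
1-2t-o(1)\le|r_{k+1}|/\sigma_k\le1-t+o(1).
$$
As $1-t<2t$, no length $\sigma\ge2\sigma_k$ is admissible in the next iteration. Hence $\sigma_{k+1}\le\sigma_k<\bar\Delta_{k+1}$, and that iteration is full. In particular, $\sigma_{k+1}>|r_{k+1}|\ge\vartheta\sigma_k$. ∎

**Lemma 7.** The starting points whose runs stay in $U$ and have strictly decreasing step-lengths form a null set.

*Proof.* There are countably many choices for $\sigma_0$ and $\operatorname{sign}(r_0)$, so we fix both. Choose $m\in\mathbb N$ with $2^{-m}<\vartheta$, and let $J$ be a multiple of $m$. Record in a binary word which of the lengths $2^{-i}\sigma_0$, $0\le i<J$, are used. By Lemma 6, the word has no $m$ consecutive zeros. There are at most $(2^m-1)^{J/m}$ such words.

Let $k$ be the first index with $\sigma_k\le2^{-J}\sigma_0$. The word determines the map $x_0\mapsto x_k$, which is a composition of maps $x\mapsto x\pm\sigma_iv(x)$ with $\sum\sigma_i\le2\sigma_0$. Since $\sigma_0$ is small, its inverse is Lipschitz continuous with a constant independent of the word.

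The point $x_k$ lies in $\{x\in U:|r(x)|\le2^{-J}\sigma_0\}$, which has measure $O(2^{-J})$ by (5). The set in question therefore has outer measure $O((1-2^{-m})^{J/m})$, and this tends to zero. ∎

Thus almost every run repeats a step-length. Two equal steps in opposite directions cancel to first order, and the second-order term decides what happens next.

**Assumption 2.** Exactly one entry of $\bar v$ has modulus one, so that $v$ is continuously differentiable near $\bar x$. Moreover, the vector $w=Dv(\bar x)\bar v$ satisfies $\mu:=\bar v^THw/h\ne0$.

**Remark 2.** For $n=K=2$, Assumption 2 holds unless $N$ is a diagonal or the Pareto curve is tangent to a coordinate direction. Indeed, differentiating $\nabla f_1^Tv=hr$ along $\bar v$ gives $\nabla f_1(\bar x)^Tw=h-\bar v^T\nabla^2f_1(\bar x)\bar v$, which is positive for $\kappa>2$. One entry of $v$ is constant, so $w$ is a non-zero multiple of a coordinate vector. By (5), $H\bar v$ is normal to the Pareto curve $\{r=0\}$.

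A *block* is a maximal sequence of consecutive iterations with the same step-length.

**Lemma 8.** Under Assumption 2, the point $\bar x$ is stable. The limit $x^*$ of a run satisfies $\|x_k-x^*\|\asymp\omega_k\asymp\sigma_k=O(1/k)$.

*Proof.* Suppose $\sigma_k=\sigma_{k+1}=\sigma$. The signs alternate, so $x_{k+2}-x_k=\operatorname{sign}(r_k)\,\sigma\,(v(x_{k+1})-v(x_k))$. With (5), this gives
$$
x_{k+2}-x_k=-\sigma^2(w+o(1)),\qquad r_{k+2}-r_k=-\sigma^2(\mu+o(1)). \tag{8}
$$
Within a block we have $|r_k|<\sigma$. Since $\mu\ne0$, the block contains $O(1/\sigma)$ iterations, and its iterates stay within distance $O(\sigma)$ of the first one.

The step-lengths of successive blocks decrease at least by half. Consequently, all iterates after $x_k$ are within distance $O(\sigma_k)$ of it. For small $\omega_0$, the run thus stays in $U$ and converges to a point with $r(x^*)=0$. Summing the sizes of the blocks gives $k=O(1/\sigma_k)$. Finally, $\sigma_k\asymp|r_k|=O(\|x_k-x^*\|)$. ∎

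Let $\langle y\rangle$ be the distance from a real number $y$ to the nearest integer, and define
$$
\Gamma=\{t\in[1/3,1/2]:\langle2^jt\rangle\le t\text{ for all }j\ge1\}.
$$
This set is closed. It has measure zero, because almost every binary expansion contains every finite word. Taking $j=2$ shows that $\Gamma$ does not meet $(1/3,2/5)$.

**Lemma 9.** Suppose Assumption 2 holds and $t\notin\Gamma$. If a run repeats a step-length, then $\liminf k\sigma_k>0$.

*Proof.* Let $j\ge1$ be minimal with $\langle2^jt\rangle>t$. For $1\le i<j$ we have $\langle2^it\rangle<t$, since equality would make the sequence $(\langle2^it\rangle)_i$ periodic and bounded by $t$. We shrink $U$ so that the $o(1)$ terms below respect these finitely many strict inequalities.

Consider the end of a block with at least two iterations, say $\sigma_{k-2}=\sigma_{k-1}=\sigma>\sigma_k$. The length $\sigma$ is admissible in iteration $k-2$ but not in iteration $k$. By (7) and (8),
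$$
|r_k|=(t+o(1))\sigma.
$$
Put $\sigma'=2^{-j}\sigma$. Let $l\ge k$, and suppose that $\sigma_k,\dots,\sigma_{l-1}$ are distinct and exceed $\sigma'$. There are fewer than $j$ of them. For every $1\le i\le j$ with $2^{-i}\sigma\le\sigma_{l-1}$, they are integer multiples of $2^{-i}\sigma$, so (6) gives
$$
\big\langle r_l/(2^{-i}\sigma)\big\rangle=\langle2^it\rangle+o(1).
$$
Taking $i=j$ shows that $\sigma'$ is admissible. Hence $\sigma_l=2^{-i}\sigma$ for some $1\le i\le j$, and $\min\{z_l,1-z_l\}=\langle2^it\rangle+o(1)$.

If $i<j$, this minimum lies below $t$ by a fixed amount. By (7), it is attained by $1-z_l$, and $\sigma_l$ is not repeated. By induction, we therefore reach an index with $\sigma_l=\sigma'$.

At that index, both $z_l$ and $1-z_l$ exceed $t$ by a fixed amount. By (8), the ratio $|r|/\sigma'$ changes by $O(\sigma')$ per double step. So the new block has at least $1/(C\sigma')$ iterations for a constant $C$, and the argument applies to its end again.

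We obtain such long blocks for all lengths $2^{-j}\sigma,2^{-2j}\sigma,\dots$. For every large index $p$, one of them has its step-length in $(\sigma_p,2^j\sigma_p]$ and precedes iteration $p$. Hence $p\ge1/(C2^j\sigma_p)$. ∎

Theorem 1 and Lemmata 5 to 9 combine to the main result of this section.

**Theorem 2 (Sharp Thresholds).** Let $n=K$ and let $\bar x$ be regular.

1. If $\kappa<2$, then $\bar x$ is stable, and nearby runs converge R-linearly.
2. If $2<\kappa<3$ and Assumption 2 holds, then $\bar x$ is stable. If also $1/\kappa\notin\Gamma$, in particular if $5/2<\kappa<3$, then almost every starting point near $\bar x$ yields
$$
\|x_k-x^*\|\asymp\omega_k\asymp1/k,
$$
with constants depending on the run.
3. If $\kappa>3$, then no infinite run converges to $\bar x$.

For two objectives, small $a$ and large $M$, the condition $\kappa>2$ says approximately that the larger objective is the less curved one along $N$. Slow convergence therefore requires no ill-conditioning.

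## 4 The Two-Parabolas Problem

We now take the objectives of the first example in [1], which goes back to [17]. We shift the first variable and omit the constraint, which is inactive on the Pareto segment. We also multiply one objective by $c>1$ and add $\beta\ge0$ to the other:
$$
f_1(y,u)=y^2+(u-1)^2+\beta,\qquad f_2(y,u)=c\,\big(y^2+(u+1)^2\big). \tag{Ex}
$$
The critical set is the Pareto Set $\{0\}\times[-1,1]$, whatever the values of $c$ and $\beta$. We assume $M\ge1$ and write
$$
g=f_1-f_2,\qquad D(u)=c+1+(c-1)u,\qquad\tau(u)=\frac{D(u)}{4c(1-a)}.
$$
Points $(0,u)$ with $|u|<1$ and $g\ne0$ are regular, with $H=(4c/D(u))I$. Thus $\kappa=1/\tau(u)$ where $g>0$, and $\kappa=1/(c\tau(u))<2$ where $g<0$. This singles out the arc
$$
\mathcal A=\{(0,u):\ |u|\le1,\ g(0,u)>0,\ \tau(u)<1/2\}.
$$
All regular points outside its closure are stable.

If (Ex) is rotated by an angle that is not a multiple of $\pi/4$, then $\kappa$ is unchanged and Assumption 2 holds on the part of the arc with $2<\kappa<3$. In the original orientation, the drift (8) is parallel to the Pareto Set, and the behavior is worse.

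### 4.1 The Missing Arc

If $y\ne0$, every minimizer in (1) has first entry $-\operatorname{sign}y$, since both slopes increase strictly with $y\,d_y$. Hence, for any power of two $\sigma$ and as long as $y$ does not vanish,
$$
\sigma_0,\dots,\sigma_{k-1}\ge\sigma\quad\Longrightarrow\quad\langle y_k/\sigma\rangle=\langle y_0/\sigma\rangle. \tag{9}
$$

**Lemma 10.** Let $x=(y,u)$ lie in $S=\{|u|<1,\ 0<(c-1)|y|\le2\}$. The minimizer in (1) is unique, with
$$
d_u=\frac{(c-1)|y|}{D(u)},\qquad\omega=\frac{4c|y|}{D(u)},\qquad g(x+\sigma d)=g(x)-(c-1)\sigma^2\|d\|_2^2.
$$
Let $(0,\hat u)=x+|y|d$ be the point where the search ray meets the line $y=0$.

1. An admissible $\sigma$ satisfies $|y|/\sigma\ge\tau(\hat u)$. The converse holds if $g(x+\sigma d)\ge0$.
2. If $|y|/\sigma\ge c\tau(\hat u)$, then $\sigma$ is admissible. The converse holds if $g(x)\le0$.

Moreover, every admissible length satisfies $\sigma<\omega$.

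*Proof.* The slope of $f_1$ decreases in $d_u$ and that of $f_2$ increases. Equating them gives $d_u\in(0,1]$ and $\omega$. Consequently,
$$
f_1(x+\sigma d)=f_1(x)-\sigma\omega+\sigma^2\|d\|_2^2,\qquad f_2(x+\sigma d)=f_2(x)-\sigma\omega+c\sigma^2\|d\|_2^2.
$$
We have $D(\hat u)=D(u)\|d\|_2^2$. Hence $f_1$ satisfies the Armijo inequality exactly if $|y|/\sigma\ge\tau(\hat u)$, and $f_2$ does so exactly if $|y|/\sigma\ge c\tau(\hat u)$. Either condition implies $\sigma<\omega\le M\omega$.

For (2) to hold, it is necessary that one objective satisfies the inequality, and sufficient that both do. In the two converse statements, the same objective is largest at both ends of the step. ∎

**Theorem 3 (Missing Arc).** For almost every starting point in $\mathbb R^2$, the run for (Ex) converges to a Pareto point outside $\mathcal A$.

*Proof.* Almost every $y_0$ satisfies $\limsup_j\langle2^jy_0\rangle=1/2$, and we fix such a value. It is not a dyadic rational, so no $y_k$ vanishes and the run is infinite.

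The run is bounded. By Lemma 2, its accumulation points are critical, and they share one value of $\Phi$. There are at most two such points. Since $\sigma_k\to0$, the run converges to some $x^*=(0,u^*)$.

Suppose $x^*\in\mathcal A$ with $u^*>-1$. Note that $u^*<1$, as $\tau(1)>1/2$. Choose $t$ with $\tau(u^*)<t<1/2$. From some index $k_0$ on, we have $x_k\in S$, $\omega_k<\varepsilon_\chi$, $\tau(\hat u_k)\le t$ and $g(x_k)\ge g(x^*)/2$. Choose a power of two $\sigma$ with
$$
\sigma\le\min_{k\le k_0}\sigma_k,\qquad4(c-1)\sigma^2\le g(x^*),\qquad\langle y_0/\sigma\rangle\ge t.
$$
Let $k>k_0$, and suppose all earlier steps have length at least $\sigma$. Then $\bar\Delta_k\ge\sigma$, and $|y_k|/\sigma\ge t$ by (9). By Lemma 10, $\sigma$ is admissible, so $\sigma_k\ge\sigma$. By induction, this contradicts $\sigma_k\to0$.

It remains to exclude $x^*=(0,-1)$. Near this point, $d_u>0$ whenever $y\ne0$, so $u_k$ would increase to $-1$ from below. There we have $d_u=1$ and $\omega=2c(|y|+|1+u|)$. The function $\Phi=f_1$ has slope at most $-4$, so every $\sigma\le M\omega_k$ is admissible for large $k$. A late full iteration thus has $\sigma_k>M\omega_k/2>|1+u_k|$. This gives $u_{k+1}>-1$, a contradiction. ∎

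For example, let $a=10^{-4}$ and $c=1.1$. With $\beta=0$, the arc covers more than 48% of the Pareto Set. With $\beta\ge4c$, it consists of all Pareto points with $u<1-2ac/(c-1)$. Almost every run then ends within distance $0.0022$ of the minimizer of $f_1$.

### 4.2 Worst-Case and Average-Case Complexity

We finally determine how long it takes to slide off the arc.

**Assumption 3.** We have $\beta=0$ and $(1-a)^{-2}<c<\tfrac32(1-a)^{-1}$.

Under Assumption 3, we have $\mathcal A=\{0\}\times[-1,u_\star)$, where
$$
u_\star=\frac{1-\sqrt c}{1+\sqrt c},\qquad\frac13<\tau(-1)<t_\star:=\tau(u_\star)=\frac1{2(1-a)\sqrt c}<\frac12.
$$
We start in a box $Q=[-\eta,\eta]\times[u^-,u^+]$ with $-1<u^-<u^+<u_\star$ and a small, fixed $\eta>0$. Constants may depend on $Q$, but not on the starting point or on $\varepsilon$.

**Lemma 11.** Until it stops, a run from $Q$ stays in $S$, with $u_k$ increasing and $g(x_k)$ decreasing. We have $|y_l|\le2|y_k|$ for $l\ge k$, and $\sigma_k\asymp\omega_k\asymp|y_k|$. Once $g(x_k)\le0$, the sequence $|y_k|$ decreases by a fixed factor in each iteration.

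*Proof.* In $S$ we have $\tau(\hat u)>1/3$, so admissible lengths satisfy $\sigma<3|y|$. Let $\hat\sigma$ be a power of two with $|y|<2\hat\sigma/3$. The step taken then has $\sigma\le\hat\sigma$, and $\big||y|-\sigma\big|<2\hat\sigma/3$. Choosing $\hat\sigma$ minimal for $y_k$ gives $|y_l|\le2|y_k|$.

For small $\eta$ we have $f_2(x_k)\le\Phi(x_0)<4$, so $u_k<1$. Hence the run stays in $S$, with $\omega_k<\varepsilon_\chi$. Lemma 10 gives the monotonicity claims and $2|y_k|\le\omega_k\le2c|y_k|$. By (3), $\bar\Delta_k\ge|y_k|$, and the second part of Lemma 10 yields $\sigma_k\asymp|y_k|$. If $g(x_k)\le0$, it also yields $\sigma_k\le2(1-a)|y_k|$, which proves the last claim. ∎

The time spent in the region $g>0$ is governed by the binary digits of $y_0$.

**Lemma 12.** Let $\sigma>\sigma_k$ be a power of two with $g(x_k)\ge2(c-1)\sigma^2$. Then $\langle y_0/\sigma\rangle<t_\star$.

*Proof.* Let $l\le k$ be the first index with $\sigma_l<\sigma$. Either $\sigma\le\bar\Delta_l$, or $l=0$ and $\sigma>\bar\Delta_0\ge M\omega_0$. In both cases, $\sigma$ is not admissible in iteration $l$.

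We have $g(x_l+\sigma d_l)\ge0$ and $u_l<u_\star$. Lemma 10 therefore gives
$$
|y_l|/\sigma<\tau(\hat u_l)\le2\tau(u_l)<1.
$$
So $(0,\hat u_l)$ lies between $x_l$ and $x_l+\sigma d_l$. This implies $g(0,\hat u_l)\ge0$, that is, $\hat u_l\le u_\star$. With (9), we conclude $\langle y_0/\sigma\rangle\le|y_l|/\sigma<t_\star$. ∎

**Lemma 13.** Let $\tau(u^+)<t'<t_\star$. There are $\eta',C>0$ with the following property. Suppose $x_0\in Q$ has $|y_0|\le\eta'$, and $\sigma_-\le\sigma_+$ are powers of two with
$$
\langle y_0/\sigma_-\rangle\ge t_\star,\qquad\langle y_0/\sigma\rangle<t'\quad\text{for all powers of two }\sigma>\sigma_+.
$$
Then $T_\varepsilon\ge1/(C\sigma_+^2)$ for all $\varepsilon\le\sigma_-$.

*Proof.* Define $u'$ by $\tau(u')=t'$, and fix $u''\in(u',u_\star)$. We consider the iterations with $u_k\le u''$. The numbers $|y_k|$, $\sigma_k$ and $\sigma_-$ are all $O(\eta')$. For small $\eta'$, the values $g(x_k)$ are thus bounded away from zero, and $\hat u_k\le u_\star$. Lemma 12 gives $\sigma_k\ge\sigma_-$. By (9), the run does not stop, and $\omega_k>\sigma_k\ge\varepsilon$. It remains to count these iterations.

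Put $z_k=|y_k|/\sigma_k$. Iteration $0$ is full. If iteration $k$ is full, Lemma 10 gives $1/3<z_k<2t_\star<1$. Hence $|y_{k+1}|=(1-z_k)\sigma_k<2\sigma_k/3$. It follows that $\sigma_{k+1}\le\sigma_k<\bar\Delta_{k+1}$, and iteration $k+1$ is full.

If $\sigma_{k+1}=\sigma_k$ and $u_k\ge u'$, then both $z_k$ and $1-z_k$ are at least $t'$. By (9), $\langle y_0/\sigma_k\rangle\ge t'$, so $\sigma_k\le\sigma_+$. Thus each length above $\sigma_+$ occurs at most once while $u_k\in[u',u'']$.

A step increases $u$ by $O(\sigma_k^2)$. The step entering $[u',u'']$ and the steps longer than $\sigma_+$ therefore cover only $O(\eta'^2)$ of this interval. Crossing the rest takes at least $1/(C\sigma_+^2)$ iterations. ∎

For $0<t\le1/2$, let $P_m(t)$ be the measure of
$$
\{z\in[0,1]:\langle2^iz\rangle<t\text{ for }0\le i<m\}.
$$
Let $s(t)\log2$ be the topological entropy of the truncated tent map
$$
\Lambda_t(z)=\min\{2z,\ 1-2z,\ t\},\qquad z\in[0,1/2].
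$$
The next lemma follows from classical results on interval maps, as shown in the appendix.

**Lemma 14.** We have $P_m(t)=2^{-m(1-s(t))+o(m)}$ as $m\to\infty$. The function $s$ is non-decreasing and left-continuous, and $s(1/2)=1$.

**Theorem 4 (Complexity on a Strongly Convex Quadratic Problem).** Suppose Assumption 3 holds. Then, as $\varepsilon\to0$,
$$
\sup_{x_0\in Q}T_\varepsilon\asymp\varepsilon^{-2}.
$$
If $x_0$ is uniformly distributed on $Q$, then
$$
\lim_{\varepsilon\to0}\frac{\log\mathbb E[T_\varepsilon]}{\log(1/\varepsilon)}=1+s\Big(\frac1{2(1-a)\sqrt c}\Big).
$$

*Proof.* *Upper bounds.* The worst-case bound is Lemma 2. By Lemma 11, only $O(\log(1/\varepsilon))$ iterations before $T_\varepsilon$ have $g(x_k)\le0$. Moreover, all iterations before $T_\varepsilon$ have $\sigma_k=2^{-j}$ with $0\le j\le\log_2(1/\varepsilon)+O(1)$.

Let $L_j$ be the number of iterations with $g(x_k)>0$ and $\sigma_k=2^{-j}$. Each of them reduces $g$ by at least $(c-1)4^{-j}$. If $L_j>2\cdot4^m$ for some integer $m\ge0$, the first of them must therefore have $g(x_k)\ge2(c-1)4^{m-j}$.

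Since $g(x_k)\le4$, this forces $m\le j+O(1)$. By Lemma 12, it also forces $\langle2^iy_0\rangle<t_\star$ for $j-m\le i<j$. These conditions define a periodic set with density $P_m(t_\star)$ and bounded period $2^{m-j}$. They hold with probability $O(P_m(t_\star))$. By Lemma 14,
$$
\mathbb E[L_j]=O\Big(1+\sum_{0\le m\le j+O(1)}4^mP_m(t_\star)\Big)\le2^{j(1+s(t_\star))+o(j)}.
$$
Summing over $j$ gives the upper bound on the exponent.

*Lower bounds.* Fix $\tau(u^+)<t<t'<t_\star$ and $m\in\mathbb N$ with $2^{-m}<t'-t$. Fix also a power of two $\delta\le\min\{\eta,\eta'\}$, with $\eta'$ from Lemma 13.

For $J\ge1$, let $Y_J$ be the union of the dyadic intervals of length $2^{-J-m}$ in $[0,1/2]$ that contain a point $z$ with $\langle2^iz\rangle<t$ for $0\le i<J$. By symmetry, $Y_J$ has measure at least $P_J(t)/2>0$. Every $z\in Y_J$ satisfies $\langle2^iz\rangle<t'$ for all integers $i<J$. A fraction $1-2t_\star$ of each interval also satisfies $\langle2^{J+m}z\rangle\ge t_\star$.

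For these $z$, Lemma 13 applies with
$$
y_0=\delta z,\qquad\sigma_+=2^{-J}\delta,\qquad\sigma_-=2^{-J-m}\delta.
$$
Choose $J$ maximal with $\sigma_-\ge\varepsilon$, so that $2^{-J}\asymp\varepsilon$. Then $T_\varepsilon$ is at least a constant multiple of $\varepsilon^{-2}$, with probability at least a constant multiple of $P_J(t)$.

This proves the worst-case bound. By Lemma 14, the lower limit of the exponent is at least $1+s(t)$. Letting $t\uparrow t_\star$ and using left-continuity completes the proof. ∎

**Remark 3.** As $c$ decreases to $(1-a)^{-2}$, the average-case exponent tends to $2$. The smallest rescalings covered by the theorem are thus the most harmful.

For $t=3/7$ and $t=4/9$, the map $\Lambda_t$ is a Markov map on $[1-2t,t]$ with the golden-mean transition matrix, so $s$ is constant between these values. With $c=4/3$ and $a=10^{-4}$, this gives the exponent
$$
1+\log_2\frac{1+\sqrt5}2\approx1.694.
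$$
It is known that $s(t)$ vanishes exactly for $t$ up to the Thue–Morse constant $0.4124\ldots$ (see [16]).

## 5 Conclusion and Outlook

Testing only the largest objective preserves convergence to criticality, but it decides which Pareto points are found and at what speed. When the largest objective is flatter than the Lagrangian, linear convergence can give way to the rate $1/k$, and parts of the Pareto Set can be lost. Backtracking on every objective restores stability and linear convergence at all regular points.

Several questions are not settled here.

- For $n>K$, Theorem 1 leaves a gap between its two conditions, and its second part needs the reset rule.
- The threshold $3$ and the average-case exponent rely on the factor $1/2$. The threshold values themselves and the case $1/\kappa\in\Gamma$ are also not fully covered.
- With curved active constraints, the Lagrangian gains curvature that the line-search does not see, but the filter may reject steps. We do not know when this suffices for stability.

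## Appendix

### Proof of Lemma 4

Let $\xi$ be the orthogonal projection of $x-\bar x$ onto $N$, and let $\zeta=G(x)-G(\bar x)$. Then $(\xi,\zeta)$ are $C^2$ coordinates near $\bar x$.

The function $f_\lambda=\sum_\ell\lambda_\ell f_\ell$ has zero gradient at $\bar x$, so its Hessian with respect to $\xi$ there is $H|_N$. Hence $f_\lambda$ is locally uniformly strongly convex in $\xi$. By the implicit function theorem, the local minimum $V(\zeta)=\min_\xi f_\lambda(\xi,\zeta)$ is continuously differentiable, with $\nabla V(0)=0$.

Put $\Psi=f_\lambda-V(\zeta)$. Strong convexity gives $\Psi\asymp\|\nabla_\xi f_\lambda\|^2$. By Lemma 3,
$$
\omega(x)=\max\{-\nabla f_\lambda(x)^Td:\ DG(x)d=0,\ \|d\|\le1\}\asymp\|\nabla_\xi f_\lambda\|.
$$
Since $DG(x_k)d_k=0$, a step changes $\zeta$ by $O(\sigma_k^2)$ and $V$ by $o(1)\sigma_k^2$. Taylor's theorem for $f_\lambda$ now gives (4). ∎

### Proof of Lemma 14

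We use two published facts about continuous self-maps $F$ of a compact interval (see also [15, Chapter 4]).

- If $F$ is piecewise monotone, not necessarily strictly, then its topological entropy equals $\lim_m\frac1m\log\max\{1,\operatorname{Var}F^m\}$, where $\operatorname{Var}$ is the total variation [13].
- Topological entropy is lower semi-continuous with respect to uniform convergence [14].

The full tent map $\Lambda_{1/2}$ preserves Lebesgue measure and satisfies $\Lambda_{1/2}(\langle z\rangle)=\langle2z\rangle$. Apart from finitely many points, $\Lambda_t^m$ has slope $\pm2^m$ where the first $m$ images under $\Lambda_{1/2}$ lie below $t$, and slope zero elsewhere. Therefore
$$
\operatorname{Var}\Lambda_t^m=2^{m-1}P_m(t)\ge t,
$$
where the inequality comes from the interval $[0,2^{1-m}t)$.

The first fact gives the asymptotics of $P_m(t)$. These show that $s$ is non-decreasing and that $s(1/2)=1$. A non-decreasing, lower semi-continuous function is left-continuous. ∎

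## References

[1] M. Berkemeier, S. Peitz. Multi-objective trust-region filter method for nonlinear constraints using inexact gradients. arXiv:2208.12094, 2022.

[2] M. Berkemeier, S. Peitz. Derivative-free multiobjective trust region descent method using radial basis function surrogate models. *Math. Comput. Appl.* 26, 2021.

[3] K. D. V. Villacorta, P. R. Oliveira, A. Soubeyran. A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. *J. Optim. Theory Appl.* 160, 2014.

[4] J. Thomann, G. Eichfelder. A trust-region algorithm for heterogeneous multiobjective optimization. *SIAM J. Optim.* 29, 2019.

[5] J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 2000.

[6] J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34, 2019.

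[7] G. N. Grapiglia, J. Yuan, Y. Yuan. On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. *Math. Program.* 152, 2015.

[8] R. Garmanjani. Complexity bound of trust-region methods for convex smooth unconstrained multiobjective optimization. *Optim. Lett.* 17, 2023.

[9] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[10] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

[11] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

[12] H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization* 73, 2024.

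[13] M. Misiurewicz, W. Szlenk. Entropy of piecewise monotone mappings. *Studia Math.* 67, 1980.

[14] M. Misiurewicz. Horseshoes for mappings of the interval. *Bull. Acad. Polon. Sci. Sér. Sci. Math.* 27, 1979.

[15] L. Alsedà, J. Llibre, M. Misiurewicz. *Combinatorial Dynamics and Entropy in Dimension One*. 2nd ed., World Scientific, 2000.

[16] P. Glendinning, N. Sidorov. The doubling map with asymmetrical holes. *Ergodic Theory Dynam. Systems* 35, 2015.

[17] B. Gebken, S. Peitz, M. Dellnitz. A descent method for equality and inequality constrained multiobjective optimization problems. arXiv:1712.03005, 2017.
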